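# A Short Proof of Polylog Average Time for Parallel Maxflow on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random directed graph with $n$ vertices and edge probability $p$, where $d=pn\ge\log^3 n$. Let the capacities be independent, identically distributed positive integers with mean $C$, bounded by $d^{1/5}C$. Sibeyn's theorem (1990) says that a CREW PRAM with $n^2$ processing units finds a maxflow of such a graph in average time $O((\log C+\log^4 n)\cdot\log n/\log d)$. We give a short proof, based on a simpler balancing procedure. With unit-cost arithmetic the average time becomes $O(\log^3 n)$, independent of $C$. The capacity bound need only hold almost always, provided that truncation at the bound preserves half of the mean.

## 1 Introduction

This paper gives a new proof of the main theorem of Sibeyn [11, theorem 4]. The introduction describes the problem and the idea, and proves the two facts about random graphs that we need. Section 2 develops the algorithm from the top down and needs no further probability estimates. Section 3 treats two other classes of graphs, and the appendix discusses the capacity condition.

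As in [11], the machine is a CREW PRAM with $n^2$ processing units (PUs), and arithmetic on capacities has unit cost. A graph has vertices $s=1,2,\dots,n=t$ and is given by its matrix $\mathbf c$ of integer capacities, with $c_{ij}=0$ for a missing edge. No edge enters $s$ or leaves $t$. Logarithms have base 2.

### 1.1 The maxflow problem

The vertices other than $s$ and $t$ are *internal*, and so are the edges between them. A *flow* $\mathbf f$ satisfies $0\le f_{ij}\le c_{ij}$ and has equal inflow and outflow at every internal vertex. A *maxflow* is a flow with the largest possible outflow from $s$, and we want one with integer values. The outflow from $s$ equals the inflow to $t$. Hence a flow that saturates all edges out of $s$, or all edges into $t$, is a maxflow.

The problem is $\mathcal P$-complete [6], so polylog time is not expected in the worst case. Recent worst-case bounds are given in [8]. For the rare bad inputs we use a standard algorithm.

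**Theorem 1 (Goldberg and Tarjan [5])** *An integer maxflow of any graph with $n$ vertices and integer capacities can be found deterministically in $O(n^2\log n)$ time on a CREW PRAM with $n$ PUs.*

### 1.2 Approach and results

In the class $\mathcal G(n,p,X)$, every pair $(i,j)$ with $i\ne t$, $j\ne s$ and $i\ne j$ is an edge with probability $p$. Its capacity is drawn from a distribution $X$ on the positive integers with mean $C$. All choices are independent, and $p$ and $X$ may depend on $n$. We write
$$d=pn,\qquad M=d^{1/5}C .$$

**Definition 1** *An event holds* almost always *(aa) if it fails with probability $n^{-\omega(1)}$. The pair $(X,p)$ is* acceptable *if, for large $n$,*
$$d\ge\log^3 n,\qquad X\le M\ \text{ aa}, \tag{1}$$
$$E\min\{X,M\}\ge C/2. \tag{2}$$

Condition (2) is automatic when $M$ bounds all capacities, as in the abstract of [11]. The definition in [11] lists only (1), but the estimates there use (2) tacitly. Without a condition of this kind, no balancing procedure can succeed aa. Both points are proved in the appendix.

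We show that for acceptable pairs a maxflow is found in $O(\log^3 n)$ time, both aa and on average (theorem 2).

| algorithm | PUs | time order | type |
|---|---|---|---|
| Goldberg & Tarjan [5] | $n$ | $n^2\log n$ | worst case |
| Sibeyn [11] | $n^2$ | $(\log C+\log^4 n)\log n/\log d$ | average, acceptable pairs |
| this paper | $n^2$ | $\log^3 n$ | average, acceptable pairs |

We keep Sibeyn's outer algorithm. It fixes the flow on the edges at $s$ and $t$, tries to balance the internal vertices, and calls a standard algorithm if that fails. All the difficulty lies in the balancing. Sibeyn saturates the internal edges and reduces the imbalance with four iterated procedures. He must then follow the degrees, the flows and the diameter through all rounds, and estimate the dependency between rounds.

We build the internal flow directly, starting from two observations.

- If the internal vertices are divided into $k$ groups, different pairs of groups are joined by disjoint sets of edges.
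- For a suitable $k$, each pair of groups has so little flow to carry that breadth-first search trees suffice.

This leads to the following procedure.

1. Choose one vertex in each group as its *hub*.
2. Let every vertex send $1/k$ of its inflow from $s$ to each hub, and fetch $1/k$ of its outflow to $t$ from each hub. It uses only edges of large capacity between its own group and that of the hub.
3. Round the resulting flow to integers.

The flow is exactly balanced after step 2. Thus there is no convergence to analyse and no dependency between rounds. The position of the mincut needs no separate proof either.

The ingredients have earlier sources. Routing through evenly loaded intermediate vertices is the idea of Valiant and Brebner [13]. Division into groups is used for routing in expanders [4, 2]. Passing to an unweighted random graph by a capacity threshold is a common device, used for example in [12]. Lemma 2 is the usual expansion argument for random graphs (cf. [1]). Step 3 is Cohen's rounding [3], whose short proof we include.

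Among other average-case results, Karp, Motwani and Nisan [9] give linear-time sequential algorithms that imitate a solution for the expected capacities and then correct it. Hochbaum [7] finds maxflows made of vertex-disjoint paths in random graphs, also in parallel. Motwani [10] uses expansion to analyse augmenting path algorithms for 0-1 flows. We know of no proof of Sibeyn's theorem other than the original one.

### 1.3 Graphs and properties

For $1\le k\le n-2$, divide the internal vertices by their residue modulo $k$ into groups $V_1,\dots,V_k$. Their sizes differ by at most one. Put
$$W_k=\max_a\sum_{v\in V_a}(c_{sv}+c_{vt}),\qquad L=2\lceil\log n\rceil+1 .$$
Let $G_{ab}(\theta)=G_{ba}(\theta)$ be the graph on $V_a\cup V_b$ formed by the edges of capacity at least $\theta$ that go from $V_a$ to $V_b$ or from $V_b$ to $V_a$. We allow $a=b$.

The algorithm will put at most $2W_k/k$ on any internal edge. The first lemma finds a $k$ for which many edges can carry this much. In this subsection $(X,p)$ is acceptable, $\mathbf c\in\mathcal G(n,p,X)$, and $n$, hence also $d$, is large.

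**Lemma 1** *There are a number $\theta>0$ and a power of two $k$, depending only on $n,p,X$, such that with $q=P(X\ge\theta)$*
$$1\le k\le q\,d^{0.65}\qquad\text{and}\qquad 2W_k/k\le\theta\ \text{ aa}.$$

**Proof:** Some $\theta\in[C/4,M]$ satisfies
$$\theta\cdot P(X\ge\theta)\ge C\,d^{-0.02}. \tag{3}$$
Otherwise (2) would give
$$\frac C2\le\int_0^M P(X\ge x)\,\mathrm dx\le\frac C4+C\,d^{-0.02}\ln(4d^{1/5}),$$
which is false for large $d$. Fix such a $\theta$. Since $\theta\le M$, (3) gives $q\ge d^{-0.22}$. Let $k$ be the largest power of two not exceeding $q\,d^{0.65}$. Then $k\ge q\,d^{0.65}/2\ge d^{0.43}/2$.

For a group $V_a$ put
$$Z=\frac1M\sum_{v\in V_a}\bigl(\min\{c_{sv},M\}+\min\{c_{vt},M\}\bigr).$$
This is a sum of at most $4n/k$ independent variables in $[0,1]$, each with mean at most $pC/M$. So $EZ\le4d^{0.8}/k\le8d^{0.37}$. From $2^y\le1+y$ on $[0,1]$ we get $E2^Z\le e^{EZ}$. Markov's inequality now gives
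$$P(Z\ge d^{0.4})\le e^{8d^{0.37}}\,2^{-d^{0.4}}=n^{-\omega(1)},$$
because $d^{0.4}\ge\log^{1.2}n$.

By a union bound, aa every group has $Z<d^{0.4}$ and no capacity at $s$ or $t$ exceeds $M$. In that case $W_k\le d^{0.6}C$, and by (3)
$$2W_k/k\le4d^{-0.05}\,C/q\le d^{-0.02}\,C/q\le\theta.\qquad∎$$

**Lemma 2** *For $\theta$ and $k$ as in lemma 1, the following holds aa. For all $a,b$, all $u\in V_a$ and all $w\in V_b$, the graph $G_{ab}(\theta)$ has a path of length at most $L$ from $u$ to $w$.*

**Proof:** Keep only the internal edges of capacity at least $\theta$. They occur independently with probability $pq$. We first show that aa

> $(*)$ for all $a,b$, every nonempty $A\subseteq V_a$ has more than $\min\{2|A|,|V_b|/2\}$ out-neighbors in $V_b$, and the same holds for in-neighbors.

Suppose $(*)$ fails for a set $A$ of size $x$. Then there is a set $B\subseteq V_b$ with $|B|\le\min\{2x,|V_b|/2\}$ such that, in one of the two directions, no edge joins $A$ and $V_b\setminus B$. There are at most $2\cdot n\cdot n^x\cdot n^{2x}\le n^{5x}$ choices for the direction, $b$, $A$ and $B$. Each choice excludes at least $x(|V_b|/2-1)\ge xn/(3k)$ possible edges, since $n/k\to\infty$. By lemma 1, $pq\cdot n/k\ge d^{0.35}\ge\log^{1.05}n$. So $(*)$ fails with probability at most
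$$\sum_{x\ge1}\bigl(n^5e^{-d^{0.35}/3}\bigr)^x=n^{-\omega(1)} .$$

Assume $(*)$, and call a subset of a group *large* if it contains more than half of that group. Starting from $\{u\}$, repeatedly take the set of out-neighbors, alternately in $V_b$ and in $V_a$. Each step doubles the size or gives a large set. A large set is followed by a large set, because no group is more than twice as big as another. Hence the set is large from step $\ell=\lceil\log n\rceil$ on.

The same holds if we start from $\{w\}$ and take in-neighbors, alternately in $V_a$ and in $V_b$. The forward set after $\ell+1$ steps and the backward set after $\ell$ steps are large subsets of the same group, so they intersect. ∎

Call $k$ *good* for $\mathbf c$ if, for all $a,b$, every $u\in V_a$ has a path of length at most $L$ to every $w\in V_b$ in $G_{ab}(2W_k/k)$. The events of the two lemmas hold together aa, and lowering the threshold only adds edges. This gives

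**Corollary 1** *If $(X,p)$ is acceptable, then aa some power of two $k\le n-2$ is good for $\mathbf c\in\mathcal G(n,p,X)$.*

## 2 The maxflow algorithm

Figure 1 shows the outer algorithm of [11], with a sharper specification of Balance. It is deterministic and does not need to know $p$ or $X$.

```
Proc MaxFlow(c, f);
  InitFlow(c, f);
    { f satisfies (4). }
  Balance(c, f);
    { Takes O(log^3 n) time and changes internal edges only.
      It makes f an integer flow or reports failure.
      For an acceptable pair it succeeds aa. }
  if Balance failed then StandardMaxFlow(c, f) fi
    { f is a maxflow. }
```

Figure 1: The outer algorithm. StandardMaxFlow is the algorithm of theorem 1.

Let $F=\min\{\sum_vc_{sv},\sum_vc_{vt}\}$, where $v$ ranges over the internal vertices. InitFlow sets $\mathbf f:=\mathbf c$ and then lowers the values $f_{sv}$ or $f_{vt}$ to nonnegative integers with
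$$\sum_v f_{sv}=\sum_v f_{vt}=F. \tag{4}$$
The edge $(s,t)$, if present, stays saturated. Any way of achieving (4) will do. For instance, on each side we can cap the prefix sums of the capacities at $F$ and take consecutive differences. This costs $O(\log n)$ time.

The specification of Balance is proved as theorem 3. It yields the main theorem.

**Theorem 2** *On a CREW PRAM with $n^2$ PUs and unit-cost arithmetic, MaxFlow finds an integer maxflow of every graph in $O(n^2\log n)$ time. If $(X,p)$ is acceptable, that is, if (1) and (2) hold, then on $\mathcal G(n,p,X)$ it takes $O(\log^3 n)$ time aa, and its average time is $T_{\rm av}=O(\log^3 n)$. In particular*
$$T_{\rm av}=O\bigl((\log C+\log^4 n)\cdot\log n/\log d\bigr).$$

**Proof:** If Balance succeeds, then by (4) the flow $\mathbf f$ saturates all edges out of $s$ or all edges into $t$. So it is a maxflow, found in $O(\log^3 n)$ time. Otherwise theorem 1 applies. For an acceptable pair this happens with probability $n^{-\omega(1)}$, so
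$$T_{\rm av}=O(\log^3 n)+n^{-\omega(1)}\cdot O(n^2\log n)=O(\log^3 n).$$
The last claim follows from $C\ge1$ and $d\le n$. ∎

### 2.1 Balance

Balance tries the powers of two in turn.

1. For $k=1,2,4,\dots$, as long as $k\le n-2$, call Route($k$), and stop at the first call that succeeds. If none succeeds, report failure. { After a success, $\mathbf f$ is a flow whose values are multiples of $1/k$. }
2. After a success, call Round($k$). { Now $\mathbf f$ is an integer flow. }

**Theorem 3** *Let $\mathbf f$ be integer, with $0\le\mathbf f\le\mathbf c$, and satisfy (4). Balance changes only internal edges, and in $O(\log^3 n)$ time it makes $\mathbf f$ an integer flow or reports failure. If $(X,p)$ is acceptable and $\mathbf c\in\mathcal G(n,p,X)$, then aa it succeeds for every such $\mathbf f$.*

**Proof:** There are $O(\log n)$ calls of Route and at most one of Round. By lemmas 3 and 4 below, each takes $O(\log^2 n)$ time, changes only internal edges, and has the effect stated in braces. By corollary 1, aa one of the listed values of $k$ is good. By lemma 3, Balance then succeeds at this value or earlier. ∎

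InitFlow leaves the internal edges saturated, so the net effect of Balance is to reduce internal flows. It therefore also meets the specification in figure 1 of [11].

### 2.2 Route

The hub $h_b$ is the smallest vertex of $V_b$. Route($k$) computes $W_k$ and then treats all ordered pairs $(a,b)$ in parallel.

1. In $G_{ab}(2W_k/k)$, grow two breadth-first search trees with root $h_b$ to depth $L$, one directed towards $h_b$ and one away from it.
2. If for some pair $(a,b)$ one of the trees misses a vertex of $V_a$, report failure and leave $\mathbf f$ unchanged.
3. Otherwise set the flow on all internal edges to 0. Then, for every pair $(a,b)$ and every $v\in V_a$, send $f_{sv}/k$ from $v$ to $h_b$ along the first tree, and $f_{vt}/k$ from $h_b$ to $v$ along the second.

**Lemma 3** *Let $\mathbf f$ be as in theorem 3. Route($k$) takes $O(\log^2 n)$ time and changes only internal edges. It succeeds if $k$ is good. Whenever it succeeds, $\mathbf f$ becomes a flow whose values are multiples of $1/k$.*

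**Proof:** If $k$ is good, then the definition, applied to $(a,b)$ and to $(b,a)$, shows that both trees contain $V_a$. So the call succeeds.

Consider any successful call. Every internal vertex $v$ sends a total of $f_{sv}$ to the hubs and receives a total of $f_{vt}$ from them. This matches its flows from $s$ and to $t$. In its role as a hub, a vertex receives $F/k$ and sends $F/k$, by (4). So every internal vertex is balanced.

An edge between $V_a$ and $V_b$ is used only by the pairs $(a,b)$ and $(b,a)$. Each pair sends at most $W_k/k$ in total, along simple paths. So the edge carries at most $2W_k/k$, and every edge used has at least this capacity.

For the time bound, give each pair $\lfloor n/k\rfloor^2$ PUs. Its graph has $O(n/k)$ vertices, so each PU handles $O(1)$ matrix entries. To grow a tree by one level, every unreached vertex selects its smallest neighbor, if any, in the previous level. This takes $O(\log n)$ time. The amount on a tree edge is a sum over the subtree below it, and these sums take $O(\log n)$ time per level, starting from the deepest. There are $L=O(\log n)$ levels. Finally, each edge adds up the amounts from at most four trees. ∎

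### 2.3 Round

This procedure is due to Cohen [3]. For $\varepsilon=1/k,2/k,4/k,\dots,1/2$, Round($k$) does the following. (For $k=1$ it does nothing.)

1. Call an edge *odd* if its flow is an odd multiple of $\varepsilon$. Pair up the odd edges at every vertex. { With directions ignored, this divides them into closed trails. }
2. Choose a direction for each trail. Add $\varepsilon$ on the edges that it traverses forwards, and subtract $\varepsilon$ on those that it traverses backwards.

**Lemma 4** *Let $k\le n$ be a power of two. Let $\mathbf f$ be a flow whose values are multiples of $1/k$, and integers on the edges at $s$ and $t$. Round($k$) makes $\mathbf f$ an integer flow in $O(\log^2 n)$ time, changing only internal edges.*

**Proof:** Suppose that at the start of an iteration $\mathbf f$ is a flow whose values are multiples of $\varepsilon$. Integers are even multiples of $\varepsilon$. Hence every odd edge is internal and satisfies $\varepsilon\le f_{ij}\le c_{ij}-\varepsilon$. By flow conservation every vertex meets an even number of odd edges, so step 1 is possible. Step 2 preserves conservation and the capacity bounds, and makes all values multiples of $2\varepsilon$. After $\log k$ iterations they are integers.

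The pairing is found by prefix sums. It represents each trail by two cyclic lists, one for each direction. By pointer jumping we select the list that traverses the lowest-numbered edge of the trail forwards. With $n^2$ PUs, an iteration thus takes $O(\log n)$ time. ∎

This completes the proof of theorem 2.

## 3 Extensions

Randomness enters only through corollary 1. So theorem 2 carries over to any class for which that corollary holds. We check two of the classes considered in [11, section 3.1].

### 3.1 A fixed number of edges

Let $N$ be the number of possible edges. Choose exactly $m$ of them uniformly at random, with independent capacities from $X$, and assume that $(X,m/N)$ is acceptable. This model is $\mathcal G(n,m/N,X)$ conditioned on having $m$ edges. Since $m$ is the most likely number of edges, the condition has probability at least $1/(N+1)$. As in [11], an event that holds aa therefore still holds aa after conditioning.

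### 3.2 Undirected graphs

Let each unordered pair be an edge independently with probability $p$, with independent capacities from $X$, where $(X,p)$ is acceptable. Replace each edge by two opposite edges of the same capacity, and drop those entering $s$ or leaving $t$. The net flows of a maxflow of this graph solve the undirected problem.

The proof of lemma 1 is unchanged. In lemma 2, the excluded ordered pairs cover at least half as many unordered pairs. So $d^{0.35}/3$ becomes $d^{0.35}/6$, and the conclusion is the same.

## 4 Conclusion

For acceptable pairs, the balancing in Sibeyn's algorithm can aa be done by routing through hubs and then rounding. The analysis needs one tail estimate and one expansion estimate, both about the input graph. The resulting average time is $O(\log^3 n)$, with no term $\log C$. We have not tried to optimize the exponents in (1) or the number of PUs.

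## A The capacity condition

**Condition (2) holds in the usual cases.** It is trivial if $X\le M$ always. If $X$ does not depend on $n$, it follows from $M\to\infty$. If $EX^2=O(C^2)$, as for the normal distributions of [11, section B.1], then
$$C-E\min\{X,M\}\le EX^2/M=o(C).$$

**It is implicit in [11].** Lemma 2 of that paper asserts that aa $\sum_jc_{sj}\ge(1-o(1))\,dC$. By (1), aa this sum equals $\sum_j\min\{c_{sj},M\}$. The latter sum is nonnegative and has mean at most $d\cdot E\min\{X,M\}$. So that lemma can hold only if $E\min\{X,M\}\ge(1-o(1))\,C$, which is stronger than (2).

**It cannot simply be omitted.** Take $p=1$. Let $X=2^nn^2$ with probability $2^{-n}$, let $X=n^2$ with probability $1/n$, and let $X=1$ otherwise. Then $M>C\ge n^2$, so (1) holds. Call an edge *big* if its capacity exceeds 1. With probability tending to $e^{-2}(1-e^{-1})$, all of the following hold:

- exactly one big edge leaves $s$, and it ends at an internal vertex $v$;
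- no big edge leaves $v$;
- some big edge enters $t$.

Then $F\ge n^2$, while the edges leaving $\{s,v\}$ have total capacity less than $2n$. No flow satisfies (4). So every implementation of Balance, including that of [11], fails with probability bounded away from zero.

## References

[1] B. Bollobás, *Random Graphs*, Academic Press, 1985.

[2] Y.-J. Chang and T. Saranurak, Deterministic distributed expander decomposition and routing with applications in distributed derandomization, arXiv:2007.14898, 2020.

[3] E. Cohen, Approximate max-flow on small depth networks, *SIAM J. Comput.* 24 (1995), 579–597.

[4] M. Ghaffari, F. Kuhn and H.-H. Su, Distributed MST and routing in almost mixing time, *Proc. ACM PODC*, 2017.

[5] A.V. Goldberg and R.E. Tarjan, A new approach to the maximum-flow problem, *J. ACM* 35 (1988), 921–940.

[6] L.M. Goldschlager, R.A. Shaw and J. Staples, The maximum flow problem is log space complete for P, *Theoret. Comput. Sci.* 21 (1982), 105–111.

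[7] D.S. Hochbaum, An exact sublinear algorithm for the max-flow, vertex disjoint paths and communication problems on random graphs, *Oper. Res.* 40 (1992), 923–935.

[8] A. Karczmarz and P. Pilarski, Strongly polynomial parallel maximum flow revisited, arXiv:2608.12171, 2026.

[9] R.M. Karp, R. Motwani and N. Nisan, Probabilistic analysis of network flow algorithms, *Math. Oper. Res.* 18 (1993), 71–97.

[10] R. Motwani, Average-case analysis of algorithms for matchings and related problems, *J. ACM* 41 (1994), 1329–1356.

[11] J.F. Sibeyn, *A pseudo-polylog average time parallel maxflow algorithm*, Technical Report RUU-CS-90-17, Utrecht University, 1990.

[12] V.N. Swamy, S. Bhashyam, R. Sundaresan and P. Viswanath, An asymptotically optimal push-pull method for multicasting over a random network, arXiv:1210.3187, 2012.

[13] L.G. Valiant and G.J. Brebner, Universal schemes for parallel communication, *Proc. 13th ACM STOC*, 1981, 263–277.
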